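# A Short Proof of the Oracle Inequalities for Sparse Principal Component Analysis with Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi, Yang and Xue (2023) estimate sparse principal components one at a time, alternating penalized rank-one approximation with deflation. They obtain an oracle inequality for each component and deduce convergence rates. This paper gives a short, self-contained proof of these results, with the original penalty level and no loss in the constants. One argument covers the first component and the further ones. It writes the stochastic error as a single bilinear form, expands the estimated deflation in a nonrandom dictionary, and applies Maurey's sampling argument to that dictionary. The only result quoted is the scalar Bernstein inequality. For $k$ components of sparsity $s$, the proof also relaxes the condition $s^k\sqrt{\log p/n}\to0$ to $s\sqrt{\log p/n}\to0$, and it allows approximate sparsity in every component.

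**Keywords:** Sparse principal component analysis; Oracle inequality; Deflation; Maurey's empirical method

## 1 Introduction

Sparse principal component analysis (PCA) looks for directions of large variance that involve few variables. Penalized formulations go back to Jolliffe et al. (2003) and Zou et al. (2006). Johnstone and Lu (2009) showed that sparsity can restore consistency in high dimensions, and minimax rates were obtained by Birnbaum et al. (2013) and Cai et al. (2013), among others.

Many of these formulations are nonconvex, so guarantees are needed for stationary points. Loh and Wainwright (2015) gave such guarantees for penalized M-estimators. Building on van de Geer (2016), Elsener and van de Geer (2019) proved sharp oracle inequalities for stationary points. Their applications include the first principal component (PC) under a Frobenius loss, a problem also studied by Janková and van de Geer (2021). Further PCs are commonly extracted by deflation (Mackey, 2009; Gataric et al., 2020). This step is harder to analyze, because the projection depends on the data and the deflated matrix can have a dense leading eigenvector (Kumar et al., 2026).

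Shi et al. (2023) combine deflation with a penalized projection loss. Their main result is an oracle inequality, stated for the first PC in their Theorem 1 and for further PCs in their Theorem 2, which leads to the joint rates of their Corollary 3. We know of no other proof of it. Their argument adapts the empirical process bounds of Elsener and van de Geer (2019) and continues with an induction in nine steps.

In this paper we prove all three statements from three short lemmas. The contributions are as follows.

- **The proof.** It uses no covering nets, transfer principle or peeling. It also needs no perturbation theorem for eigenvalues or eigenvectors, and no analysis of Gram–Schmidt errors.
- **The statement.** The oracle inequality holds on one event, at every sample size, simultaneously for all comparison vectors. The rates follow under weaker sparsity conditions.

Several ingredients are borrowed. The estimator and the intermediate risk are due to Shi et al. (2023), and Lemma 1 shortens their Hessian calculation. The last step in the proof of Theorem 1 is the deterministic argument of van de Geer (2016) and Elsener and van de Geer (2019). The projection identity behind Lemma 2 is classical; see Wedin (1973). Random sparsification is due to Maurey (Pisier, 1981). Oliveira (2013, Lemma 5.1) and Lecué and Mendelson (2017, Lemma 2.7) used it to extend lower bounds on quadratic forms from sparse vectors to all vectors, and theirs are the arguments closest to Lemma 3. We sample the two arguments of a bilinear form independently and take the union bound over the possible samples themselves.

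Section 2 recalls the estimator and its existing analysis, and Section 3 explains the approach. The results are stated in Section 4 and proved in Section 5. The appendices prove the three lemmas.

**Notations.** For a vector $v$ and an index set $S$, the vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The spectral, Frobenius and entrywise $\ell_1$ norms of a matrix satisfy $\|A\|_{\rm op}\le\|A\|_F\le\|A\|_1$. We write $\|X\|_{\psi_2}=\inf\{t>0:\mathbb E\,e^{X^2/t^2}\le2\}$. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $n$, $p$ and the sparsity.

## 2 Preliminaries

Let $x_1,\dots,x_n\in\mathbb R^p$ be i.i.d. with mean zero and covariance $\Sigma$. Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_p\ge0$, with orthonormal eigenvectors $\beta_1^\star,\dots,\beta_p^\star$. Put $\widehat\Sigma=n^{-1}\sum_ix_ix_i^\top$ and $W=\widehat\Sigma-\Sigma$. The targets are the first $k<p$ eigenvectors.

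### 2.1 Revisiting Shi et al. (2023)

For a symmetric matrix $A$, define
$$R_A(\beta)=\tfrac12\big\{\operatorname{tr}A+(\|\beta\|_2^2-2)\beta^\top A\beta\big\}.$$
This function is linear in $A$, and its derivatives are given by
$$\nabla R_A(b)=(\|b\|_2^2-2)Ab+(b^\top Ab)\,b,\tag{1}$$
$$v^\top\nabla^2R_A(b)\,v=(b^\top Ab)\|v\|_2^2+4(v^\top b)(v^\top Ab)-(2-\|b\|_2^2)\,v^\top Av.\tag{2}$$

After $j$ steps, let
$$B_j=[\beta_1^\star,\dots,\beta_j^\star],\qquad\widehat B_j=[\widehat\beta_1,\dots,\widehat\beta_j],\qquad E_j=\widehat B_j-B_j.$$
Let the columns of $\widehat Q_j$ be an orthonormal basis for the range of $\widehat B_j$. The true and estimated deflations are $P_j=I-B_jB_j^\top$ and $\widehat P_j=I-\widehat Q_j\widehat Q_j^\top$. For $j=0$ the matrices $B_0,\widehat B_0,E_0$ are empty and $P_0=\widehat P_0=I$. Step $j$ involves three matrices:
$$\widehat\Sigma_j=\widehat P_{j-1}\widehat\Sigma\widehat P_{j-1},\qquad\breve\Sigma_j=\widehat P_{j-1}\Sigma\widehat P_{j-1},\qquad\Sigma_j=P_{j-1}\Sigma P_{j-1}.$$
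The empirical risk is $\widehat R_j=R_{\widehat\Sigma_j}$, which equals $(2n)^{-1}\sum_i\|y_i-\beta\beta^\top y_i\|_2^2$ for $y_i=\widehat P_{j-1}x_i$. The intermediate risk is $\breve R_j=R_{\breve\Sigma_j}$. In particular, $\breve R_1$ is the population risk.

Given an initial point $\bar\beta_j$, the objective $\widehat R_j(\beta)+\rho\|\beta\|_1$ is considered on
$$\mathcal C_j=\{\beta:\ \|\beta-\bar\beta_j\|_2\le2\eta/3,\ \|\beta\|_1\le L\}.$$
A *stationary point* is any $\tilde\beta_j\in\mathcal C_j$ that satisfies the two point inequality
$$\nabla\widehat R_j(\tilde\beta_j)^\top(\tilde\beta_j-\beta)\le\rho\|\beta\|_1-\rho\|\tilde\beta_j\|_1\qquad\text{for all }\beta\in\mathcal C_j.\tag{3}$$
Every local minimizer qualifies. The $j$-th estimate is $\widehat\beta_j=\tilde\beta_j/\|\tilde\beta_j\|_2$. The parameters $\eta>0$, $L\ge1$ and $\rho>0$ may depend on $j$, and we suppress this index.

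### 2.2 Structure of the existing proof

The proof of Shi et al. (2023) rests on three groups of estimates.

(a) *Concentration.* The stochastic error is split into three terms. The quadratic term is handled by a net on sparse spheres, Oliveira's transfer principle, and peeling over the $\ell_1$ norm. The argument is then modified for deflated data.

(b) *Orthogonalization.* Two inner inductions carry the $\ell_2$ and $\ell_1$ errors through Gram–Schmidt. The second loses a factor $s$ for each component.

(c) *Curvature.* The risk $\breve R_j$ is studied around the leading eigenvector of $\breve\Sigma_j$, which is related to $\beta_j^\star$ through the theorems of Mirsky and Davis–Kahan.

Lemmas 3, 2 and 1 below replace (a), (b) and (c), respectively.

## 3 Methodology

### 3.1 The stochastic error as one bilinear form

Since $\widehat\Sigma_j-\breve\Sigma_j=\widehat P_{j-1}W\widehat P_{j-1}$, formula (1) gives, for all $b$ and $h$,
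$$\big(\nabla\breve R_j(b)-\nabla\widehat R_j(b)\big)^\top h=(\widehat P_{j-1}b)^\top W(\widehat P_{j-1}z),\qquad z=(2-\|b\|_2^2)\,h-(b^\top h)\,b.\tag{4}$$
With the data held fixed, $u^\top Wv=\mathbb E\,U^\top WV$ whenever $U$ and $V$ are independent random vectors with means $u$ and $v$. Maurey's method supplies such vectors with only finitely many possible directions. A union bound over these directions therefore controls (4), and there is no approximation error to estimate.

### 3.2 Deflation through a fixed dictionary

The union bound needs nonrandom directions, whereas $\widehat P_{j-1}$ depends on the data. We therefore sample from the columns of the nonrandom matrix $[P_{j-1},B_{j-1}]$. If the earlier estimates are accurate, $\widehat P_{j-1}v$ is a combination of these columns whose coefficients have almost the same $\ell_1$ bound as $v$. The dependence on the data then lies entirely in the coefficients, and the concentration bound is uniform in them.

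## 4 Theoretical Analysis

### 4.1 An oracle inequality for all components

**Assumption 1.**

*1.A: (Sub-gaussianity)* $K=\sup_{\|u\|_2=1}\|u^\top x_1\|_{\psi_2}$ is finite.

*1.B: (Separation)* For each $j\le k$,
$$\kappa_j:=(1-14\eta-4\eta^2)\lambda_j-(1+2\eta)\lambda_{j+1}>0.$$

Condition 1.B holds for small $\eta$ whenever $\lambda_1>\dots>\lambda_{k+1}$. It forces $\eta<1/14$.

We use Bernstein's inequality for products of sub-Gaussian variables (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3). It provides an absolute constant $c>0$ such that, for fixed $u,v\in\mathbb R^p$ and $t>0$,
$$|u^\top Wv|\le K^2\Big(\sqrt{\frac t{cn}}+\frac t{cn}\Big)\|u\|_2\|v\|_2\tag{5}$$
with probability at least $1-2e^{-t}$. This constant is called $c_K$ in Shi et al. (2023). Define
$$\ell=\frac{\log(2p)}{cn},\qquad\varepsilon=K^2\big(\sqrt\ell+4L\ell\big).$$

Assumption 1 is in force from now on. The first lemma gives curvature around the true eigenvector, with room for an error in the matrix.

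**Lemma 1 (Curvature).** *Let $A$ be symmetric with $\|A-\Sigma_j\|_{\rm op}\le\eta\lambda_j/2$. For all $b,b'$ within Euclidean distance $\eta$ of $\beta_j^\star$,*
$$R_A(b')\ge R_A(b)+\nabla R_A(b)^\top(b'-b)+\frac{\kappa_j}2\|b'-b\|_2^2.$$

The second lemma contains all that we need about deflation.

**Lemma 2 (Deflation).** *If $\|E_j\|_1\le1/150$, then $\|\widehat P_j-P_j\|_{\rm op}\le3\|E_j\|_F$. Moreover, for every $v\in\mathbb R^p$ there is a vector $w$ with*
$$\widehat P_jv=[P_j,B_j]\,w,\qquad\|w\|_1\le1.02\,\|v\|_1.$$

The third is the only probabilistic step.

**Lemma 3 (Sampling).** *Let $D$ be a nonrandom matrix with $p$ rows and at most $2p$ columns, each of Euclidean norm at most one. With probability at least $1-\{2(p^2-1)\}^{-1}$,*
$$|(Dw)^\top W(Dw')|\le5\varepsilon\max\{1,\|w\|_1,\|w'\|_1\}$$
*for all $w,w'$ such that $\|Dw\|_2\le1$, $\|Dw'\|_2\le1$ and $\|w\|_1\le1.5L$.*

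Let $\Omega$ be the event that this bound holds for each matrix $D=[P_{j-1},B_{j-1}]$, $1\le j\le k$. Since $k\le p-1$,
$$\mathbb P(\Omega)\ge1-(2p)^{-1}.$$

**Theorem 1 (Oracle inequality).** *On $\Omega$, the following holds for every $j\le k$. Suppose that $\rho\ge15\varepsilon$ and*
$$\|\bar\beta_j-\beta_j^\star\|_2\le\frac\eta3,\qquad\sum_{l<j}\|\widehat\beta_l-\beta_l^\star\|_1\le\frac{\eta\lambda_j}{12\lambda_1}.\tag{6}$$
*Then every stationary point $\tilde\beta_j$ satisfies*
$$\breve R_j(\tilde\beta_j)-\breve R_j(\beta)+\frac{\delta\rho}2\|\tilde\beta_j-\beta\|_1\le\frac{(3+\delta)^2\rho^2|S|}{8\kappa_j}+2\rho\|\beta_{S^c}\|_1\tag{7}$$
*for all $\beta\in\mathcal C_j$, all $S\subseteq\{1,\dots,p\}$ and all $\delta\in[0,1]$.*

The second condition in (6) is empty for the first PC. For further PCs it is verified in the proof of the next result.

### 4.2 Asymptotic bounds

Write $\tau=\sqrt{\log p/n}$.

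**Assumption 2.** The following hold for every $j\le k$.

*2.A: (Sparsity)* $\sum_i|\beta_{ji}^\star|^q\le s$ for a fixed $q\in[0,1)$, and $\|\beta_j^\star\|_1\le L$. For $q=0$ the sum counts the nonzero entries.

*2.B: (Initialization)* $\|\bar\beta_j-\beta_j^\star\|_2\le\eta/3$ for large $n$.

*2.C: (Asymptotics)* The quantities $k,K,\eta,\lambda_1,\dots,\lambda_k$ are fixed, $\kappa_j$ stays bounded away from zero, and $s\tau^{1-q}\to0$.

**Corollary 1 (Exact and approximate sparsity).** *Under Assumptions 1 and 2, let $15\varepsilon\le\rho\lesssim\tau$. For large $n$, on $\Omega$ and for all $j\le k$,*
$$\|\widehat\beta_j-\beta_j^\star\|_2\lesssim\sqrt s\,\tau^{1-q/2},\qquad\|\widehat\beta_j-\beta_j^\star\|_1\lesssim s\,\tau^{1-q},$$
*and*
$$\|\widehat Q_k\widehat Q_k^\top-B_kB_k^\top\|_F\lesssim\sqrt s\,\tau^{1-q/2}.$$
*The first two bounds also hold for $\tilde\beta_j$.*

The initial points may be computed from the same data. If 2.B holds only on an event, the conclusions hold on its intersection with $\Omega$.

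### 4.3 Recovery of the original statements

We now check that these results contain those of Shi et al. (2023), including the constants. Their proofs also take $n$ large enough for 2.B and take the true eigenvectors to be feasible. Our probability $1-(2p)^{-1}$ exceeds both their $1-3(2p)^{-1}$ and their $\{1-3(2p)^{-1}\}^k$.

*Their Theorem 1.* In their notation, the penalty is $\rho=2M_\epsilon\ge16LM_1+6M_2$. By definition $M_1\ge4K^2\ell$ and $M_2\ge2K^2\sqrt{2\ell}$, so $\rho\ge16\varepsilon$. Their conclusion is (7) for $j=1$, with the first term on the right enlarged by a factor $(1-\gamma)^{-1}$, where $0<\gamma<1$.

*Their Theorem 2.* Here $\rho\ge6M_2\ge12\sqrt2K^2\sqrt\ell$. This exceeds $16\varepsilon$ for large $n$, because they take $L=O(\sqrt s)$ and hence $L\sqrt\ell\to0$. They assume that the earlier estimates have $\ell_1$ error $O(s\tau)=o(1)$, which gives (6). Apply (7) with $\beta=\beta_j^\star$ and $S$ its support. The remainder is at most $(3+\delta)^2s\rho^2/(8\kappa_j)$, whereas theirs is
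$$\frac{3(3+\delta)^2s\rho^2}{2(1-\gamma)\big\{(1-14\eta-4\eta^2)(2\lambda_j+\lambda_{j+1})-(1+2\eta)(\lambda_j+2\lambda_{j+1})\big\}}.$$
Their choice of $\eta$ makes the expression in braces positive, and it is then at most $3\kappa_j$. Thus 1.B holds, and their remainder is at least four times ours.

*Their Corollaries 1–3.* Their assumptions give $\rho\lesssim\tau$ and $s\tau^{1-q}\to0$. The rates in their Corollaries 1 and 2 are the case $k=1$ of our Corollary 1, and their Corollary 3 is the case $q=0$.

*Normalization.* Their displays (9) and (13)–(15) omit a factor $1/2$ on the nonconstant part of the loss. We keep this factor, as do their display (7) and the Hessian in their Section 6.4. They also use both $n$ and $n-1$ as divisor. For the divisor $n-1$, apply Theorem 1 with $(1-1/n)\rho$ and $\delta/(1-1/n)$. These values are admissible once $n\ge\max\{16,(1-\delta)^{-1}\}$, and they give (7) for the original $\rho$ and $\delta<1$.

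## 5 Collection of technical proofs

### 5.1 Proof of Theorem 1

*Proof.* Write $b=\tilde\beta_j$, $h=b-\beta$ and $\widehat P=\widehat P_{j-1}$, and set
$$T=\|b_{S^c}\|_1+\|\beta_{S^c}\|_1,\qquad H=\sqrt{|S|}\,\|h\|_2+T.$$
Then $\|h\|_1\le H$. By (6), the set $\mathcal C_j$ lies within distance $\eta<1/14$ of $\beta_j^\star$. Its diameter is at most $4\eta/3$. Hence
$$0.92\le\|b\|_2\le1.08,\qquad\|h\|_2\le0.1.$$
Condition (6) also gives $\|E_{j-1}\|_1\le1/168$. So Lemma 2 applies, and
$$\|\breve\Sigma_j-\Sigma_j\|_{\rm op}\le2\lambda_1\|\widehat P-P_{j-1}\|_{\rm op}\le6\lambda_1\|E_{j-1}\|_F\le\eta\lambda_j/2.\tag{8}$$
Therefore Lemma 1 applies to $\breve R_j$.

**I. The stochastic error.** Let $z$ be as in (4). If $z\ne0$, use Lemma 2 on the unit vectors $b/\|b\|_2$ and $z/\|z\|_2$. The resulting coefficient vectors $w,w'$ meet the conditions of Lemma 3, since $\widehat P$ is a contraction and $\|w\|_1\le1.02L/0.92\le1.5L$. After rescaling,
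$$|(\widehat Pb)^\top W(\widehat Pz)|\le5.1\,\varepsilon\max\{\|b\|_1\|z\|_2,\ \|b\|_2\|z\|_1\}.$$
This is also true for $z=0$.

The vector $z$ is the image of $h$ under a symmetric matrix with eigenvalues $2-\|b\|_2^2$ and $2-2\|b\|_2^2$. Thus $\|z\|_2\le1.2\|h\|_2$. The definition of $z$ also gives
$$\|z_{S^c}\|_1\le(2-\|b\|_2^2+|b^\top h|)\,T\le1.3\,T.$$
Splitting the $\ell_1$ norms over $S$ and $S^c$, we find
$$\|b\|_1\|z\|_2\le\big(1.08\sqrt{|S|}+T\big)\cdot1.2\|h\|_2\le1.41H,$$
$$\|b\|_2\|z\|_1\le1.08\big(1.2\sqrt{|S|}\,\|h\|_2+1.3\,T\big)\le1.41H.$$
By (4),
$$\big(\nabla\breve R_j(b)-\nabla\widehat R_j(b)\big)^\top h\le7.5\,\varepsilon H\le\rho H/2.\tag{9}$$

**II. The oracle inequality.** Lemma 1, (9) and (3) give
$$\breve R_j(b)-\breve R_j(\beta)+\frac{\kappa_j}2\|h\|_2^2\le\nabla\breve R_j(b)^\top h\le\frac\rho2H+\rho\big(\|\beta\|_1-\|b\|_1\big).$$
Substitute $\|\beta\|_1-\|b\|_1\le\sqrt{|S|}\,\|h\|_2-T+2\|\beta_{S^c}\|_1$, and add the inequality $\delta\rho\|h\|_1/2\le\delta\rho H/2$. The coefficient of $T$ becomes $(\delta-1)\rho/2\le0$, so
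$$\breve R_j(b)-\breve R_j(\beta)+\frac{\delta\rho}2\|h\|_1\le\frac{3+\delta}2\rho\sqrt{|S|}\,\|h\|_2-\frac{\kappa_j}2\|h\|_2^2+2\rho\|\beta_{S^c}\|_1.$$
Maximizing the right side over $\|h\|_2$ yields (7). □

### 5.2 Proof of Corollary 1

*Proof.* Put $d=s\tau^{-q}$. Then $d\tau\to0$, and $\tau\lesssim\rho\lesssim\tau$. We show by induction on $j$ that the $\ell_2$ error is $\lesssim\sqrt d\,\tau$ and the $\ell_1$ error is $\lesssim d\tau$. The induction hypothesis, which is empty for $j=1$, gives $\|E_{j-1}\|_F\lesssim\sqrt d\,\tau$ and $\|E_{j-1}\|_1\lesssim d\tau$. In particular (6) holds for large $n$.

Write $u=\beta_j^\star$, which lies in $\mathcal C_j$, and let $b=\tilde\beta_j$, $h=b-u$ and $S=\{i:|u_i|>\tau\}$. By 2.A, we have $|S|\le d$ and $\|u_{S^c}\|_1\le d\tau$. Theorem 1 with $\delta=1$ gives
$$\breve R_j(b)-\breve R_j(u)+\frac\rho2\|h\|_1\lesssim d\tau^2.$$
Since $u$ is a unit eigenvector of $\Sigma_j$, formula (1) shows that
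$$g:=\nabla\breve R_j(u)=-(I-uu^\top)(\breve\Sigma_j-\Sigma_j)u.$$
Hence $\|g\|_2\lesssim\sqrt d\,\tau$ by (8). By Lemma 1,
$$\breve R_j(b)-\breve R_j(u)\ge g^\top h+\frac{\kappa_j}2\|h\|_2^2\ge\frac{\kappa_j}4\|h\|_2^2-\frac{\|g\|_2^2}{\kappa_j}.$$
The two bounds on the risk difference give $\|h\|_2\lesssim\sqrt d\,\tau$ and $\|h\|_1\lesssim d\tau$.

For the normalized estimate, write
$$\|b\|_2\,(\widehat\beta_j-u)=h+(1-\|b\|_2)\,u.$$
Here $\|b\|_2\ge0.92$, $\big|1-\|b\|_2\big|\le\|h\|_2\le1$ and $\|u\|_1\le\sqrt d+d\tau$. Both rates therefore pass to $\widehat\beta_j$, which completes the induction.

Finally, $\widehat Q_k\widehat Q_k^\top-B_kB_k^\top=P_k-\widehat P_k$ has rank at most $2k$. By Lemma 2, its Frobenius norm is at most $3\sqrt{2k}\,\|E_k\|_F\lesssim\sqrt d\,\tau$. □

## 6 Conclusion

The oracle inequalities of Shi et al. (2023) follow from a Hessian bound, a projection identity and one sampling argument. Once the estimated deflation is expanded in a fixed dictionary, the further components need no separate probabilistic analysis. As in the original result, the rates concern a fixed number of components and presuppose suitable initial points. We have not optimized their dependence on $k$, and it would be useful to know how fast $k$ may grow.

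## 7 Bibliography

Birnbaum, A., Johnstone, I. M., Nadler, B., and Paul, D. (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. *The Annals of Statistics*, 41(3):1055–1084.

Cai, T. T., Ma, Z., and Wu, Y. (2013). Sparse PCA: Optimal rates and adaptive estimation. *The Annals of Statistics*, 41(6):3074–3110.

Elsener, A. and van de Geer, S. (2019). Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. *IEEE Transactions on Information Theory*, 65(3):1452–1472.

Gataric, M., Wang, T., and Samworth, R. J. (2020). Sparse principal component analysis via axis-aligned random projections. *Journal of the Royal Statistical Society: Series B*, 82(2):329–359.

Janková, J. and van de Geer, S. (2021). De-biased sparse PCA: Inference for eigenstructure of large covariance matrices. *IEEE Transactions on Information Theory*, 67(4):2507–2527.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *Journal of the American Statistical Association*, 104(486):682–693.

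Jolliffe, I. T., Trendafilov, N. T., and Uddin, M. (2003). A modified principal component technique based on the LASSO. *Journal of Computational and Graphical Statistics*, 12(3):531–547.

Kumar, S., Sarkar, P., Tian, K., and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. *arXiv preprint arXiv:2603.02607*.

Lecué, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society*, 19(3):881–904. Lemma numbering as in arXiv:1401.2188.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16:559–616.

Mackey, L. (2009). Deflation methods for sparse PCA. In *Advances in Neural Information Processing Systems 21*, pages 1017–1024.

Oliveira, R. I. (2013). The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. *arXiv preprint arXiv:1312.2903*.

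Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique.

Shi, L., Yang, H., and Xue, L. (2023). Oracle inequalities for sparse principal component analysis based on the linear manifold approximation. Manuscript dated May 15, 2023.

van de Geer, S. (2016). *Estimation and Testing Under Sparsity*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT*, 13:217–232.

Zou, H., Hastie, T., and Tibshirani, R. (2006). Sparse principal component analysis. *Journal of Computational and Graphical Statistics*, 15(2):265–286.

## A Proof of the Deterministic Lemmas

### A.1 Proof of Lemma 1

*Proof.* Let $u=\beta_j^\star$ and $b=u+e$ with $\|e\|_2\le\eta$. Let $v$ be a unit vector and $t=u^\top v$. By Taylor's theorem, it suffices to show that (2) is at least $\kappa_j$. Since $\Sigma_j=\sum_{l\ge j}\lambda_l\beta_l^\star\beta_l^{\star\top}$,
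$$b^\top\Sigma_jb\ge\lambda_j(u^\top b)^2\ge(1-2\eta)\lambda_j,$$
$$(v^\top b)(v^\top\Sigma_jb)=(t+v^\top e)(\lambda_jt+v^\top\Sigma_je)\ge(t^2-2\eta-\eta^2)\lambda_j,$$
$$(2-\|b\|_2^2)\,v^\top\Sigma_jv\le(1+2\eta)(\lambda_jt^2+\lambda_{j+1}).$$
Insert these bounds in (2) with $A=\Sigma_j$. The coefficient of $t^2$ is $(3-2\eta)\lambda_j\ge0$, so the result is at least
$$(1-10\eta-4\eta^2)\lambda_j-(1+2\eta)\lambda_{j+1}=\kappa_j+4\eta\lambda_j.$$
Expression (2) is linear in $A$, and $\|b\|_2^2\le3/2$. Replacing $\Sigma_j$ by $A$ therefore changes it by at most $(2+4\|b\|_2^2)\|A-\Sigma_j\|_{\rm op}\le4\eta\lambda_j$. □

### A.2 Proof of Lemma 2

*Proof.* Drop the index $j$ and write $v-\widehat Pv=\widehat Ba$. Then
$$\|v\|_2\ge\|\widehat Ba\|_2\ge(1-\|E\|_{\rm op})\|a\|_2\ge\|a\|_2/2.$$
From $PB=0$ and $\widehat B^\top\widehat P=0$ we get $P\widehat B=PE$ and $B^\top\widehat P=-E^\top\widehat P$. Hence
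$$\widehat Pv=P\widehat Pv+BB^\top\widehat Pv=P(v-Ea)-BE^\top\widehat Pv.$$
This identity gives $\|\widehat Pv-Pv\|_2\le3\|E\|_{\rm op}\|v\|_2$, which proves the first claim. For the second, let $w$ be the concatenation of $v-Ea$ and $-E^\top\widehat Pv$. Then $\widehat Pv=[P,B]w$, and
$$\|w\|_1\le\|v\|_1+\|E\|_1\big(\|a\|_\infty+\|\widehat Pv\|_\infty\big)\le\|v\|_1+3\|E\|_1\|v\|_2\le1.02\,\|v\|_1.\qquad\square$$

## B Proof of the Concentration Result

*Proof of Lemma 3.* Let $\mathcal A_m$ be the set of sums of $m$ signed columns of $D$, with repetition allowed. This set is symmetric and has at most $(4p)^m$ elements. Up to signs, it therefore contains at most $(4p)^{2m}/4$ pairs of nonzero vectors. Apply (5) with $t=4m\log(2p)$ to each pair, for every $m\ge1$. The total failure probability is at most
$$\sum_{m\ge1}\frac{(4p)^{2m}}4\cdot2(2p)^{-4m}=\frac12\sum_{m\ge1}p^{-2m}=\frac1{2(p^2-1)}.$$
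Fix data outside this exceptional event. If $m\le4L^2$ and $U,V$ are scalar multiples of elements of $\mathcal A_m$, then
$$|U^\top WV|\le K^2\big(2\sqrt{m\ell}+4m\ell\big)\|U\|_2\|V\|_2\le2\varepsilon\sqrt m\,\|U\|_2\|V\|_2.\tag{10}$$

Take $w,w'$ as in the statement; we may assume that both are nonzero. Put $r=\max\{1,\|w\|_1,\|w'\|_1\}$ and $m=\lceil\|w\|_1^2\rceil$. Then $m\le4L^2$ and $m\le2r^2$.

Let $D_i$ be the $i$-th column of $D$. Let $U$ be the average of $m$ independent vectors, each equal to $\|w\|_1\operatorname{sgn}(w_i)D_i$ with probability $|w_i|/\|w\|_1$. Construct $V$ from $w'$ in the same way, with the same $m$ and independently of $U$. Taking expectations over this sampling only, we have $\mathbb EU=Dw$ and $\mathbb EV=Dw'$. Since variances of independent vectors add,
$$\mathbb E\|U\|_2^2\le\|Dw\|_2^2+\frac{\|w\|_1^2}m\le2,\qquad\mathbb E\|V\|_2^2\le1+\frac{r^2}m.$$
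Every realization of $(U,V)$ satisfies (10). By independence and the Cauchy–Schwarz inequality,
$$|(Dw)^\top W(Dw')|=|\mathbb E\,U^\top WV|\le2\varepsilon\sqrt{2(m+r^2)}\le2\sqrt6\,\varepsilon r\le5\varepsilon r.\qquad\square$$
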